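# Auditing End-to-End Differential Privacy from One Shadowed Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential audits of DP-SGD compute an extra update on a neighboring dataset at every step and use these pairs to test the privacy of a single step. We show that the same stream can test the guarantee of the *whole run*, with no assumption on how the steps depend on each other or share the budget. For Gaussian DP claims, a self-normalized statistic is valid for every adaptive mechanism. It asymptotically matches the best test that is promised i.i.d. Gaussian steps. For arbitrary $f$-DP claims, an anytime-valid betting test attains the exact optimal error exponent against i.i.d. steps. As $\varepsilon\to\infty$, it refutes an $(\varepsilon,\delta)$ claim as soon as the budget is spent, to first order.

## 1 Introduction

The guarantee published for an iterative algorithm such as DP-SGD covers its entire sequence of updates. González, Dulce Rubio, Ramdas and Ribero [1] audit DP-SGD before a single run has ended. Following Nasr et al. [2], they compute at each step the real update $X_t$ and a second update $Y_t$ on a neighboring dataset. We call the discarded update $Y_t$ the *shadow*. Their test bets on differences $f_t(X_t)-f_t(Y_t)$. As they note, the resulting bound concerns one step and leaves out composition and subsampling. We ask: **what can this stream prove about the guarantee of the whole run?**

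As a testing problem this looks unpromising. The null hypothesis constrains only the joint law of the $T$ updates, and we see one draw from it. A mechanism may spend its budget unevenly, adaptively, or mostly on rare trajectories. Composing per-step estimates therefore requires a model of the implementation under suspicion. Spending the same computation on two independent runs gives power at most $4\alpha$ at level $\alpha$ (Section 3.1).

Our approach rests on an asymmetry. Real and shadow updates both add noise to a test statistic, but the run never sees the shadows. Its privacy budget can therefore bias only the first kind of noise. We make this exact by generating the shadows from a Brownian motion independent of the run. The argument works even when the witnesses $f_t$ are learned from earlier shadows.

Our contributions are the following.

- **A decoupled Ville inequality.** Evidence from the run and evidence from the shadows combine like independent p-values, and only the former is discounted by the privacy claim (Theorem 3.1).
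- **Optimal power at constant privacy levels.** We calibrate the self-normalized sum of the differences in [1] under any end-to-end claim (Theorem 3.2). Against $\mu$-GDP runs with small i.i.d. steps, including subsampled Gaussian steps, it refutes a $\mu_0$-GDP claim with limiting power $\Phi((\mu-\mu_0)/\sqrt2-z_\alpha)$. No audit of this stream does better (Theorem 3.3).
- **The exact exponent for every claim.** We determine the optimal growth rate of evidence against i.i.d. steps. One anytime-valid kernel test attains it without knowing the steps (Theorem 3.4 and Corollary 3.5).

**Related work.** The closest works are [1] and [2]. The latter obtains end-to-end estimates by exploiting the assumed form of DP-SGD. Koskela [3] shows that fitting a parametric privacy curve can give invalid bounds, and proposes a distribution-free audit from i.i.d. complete runs. Kutta et al. [4] audit $f$-DP sequentially from repeated outputs. One-run audits [5, 6] obtain repetition from many canaries and have limitations studied in [7]. Agrawal et al. [8] sharpen them under a Gaussian model for the scores. We use one fixed pair of datasets, at most one run, and no model. To our knowledge, the optimal power in this setting has not been studied.

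In probabilistic language, the shadows form a decoupled tangent sequence when the two datasets coincide [9]. Our bets are classifier-based two-sample bets in the spirit of [10, 11]. The weighted Jensen–Shannon divergence that governs their growth goes back to Gutman [12]. Skorokhod embedding, Fisher's combination rule, local asymptotic normality and Hunt–Stein averaging are classical.

## 2 Preliminaries

**Notation.** Fix neighboring datasets $S\sim S'$, a horizon $T$ and a standard Borel space $\mathcal X$. Given earlier outputs $x_{<t}$, step $t$ has law $P_t(\cdot\mid x_{<t})$ on $S$ and $Q_t(\cdot\mid x_{<t})$ on $S'$. These kernels are arbitrary. They induce transcript laws $P,Q$ on $\mathcal X^T$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Definition 2.1 (Privacy claim).** A *claim* is a continuous, concave, nondecreasing function $\beta:[0,1]\to[0,1]$ with $\beta(1)=1$, extended by $1$ to $(1,\infty)$. The pair $(P,Q)$ *satisfies* $\beta$ if $P(E)\le\beta(Q(E))$ for every event $E$.

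By Jensen's inequality, the same bound then holds for randomized tests. An $f$-DP guarantee [13] implies the claim $\beta=1-f$. Two cases matter most:
$$\beta_{\varepsilon,\delta}(u)=\min\{1,e^\varepsilon u+\delta\},\qquad \beta_\mu(u)=\Phi(\Phi^{-1}(u)+\mu).$$
The first is the hockey-stick null of [1], applied to the whole transcript. The second is $\mu$-Gaussian DP ($\mu$-GDP).

**Theorem 2.1 (Ville's inequality).** If $(M_t)$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(\sup_tM_t\ge1/u)\le u$ for all $u>0$.

## 3 End-to-End Auditing

We state the problem, give an abstract principle, and derive two audits. The proofs are in the appendices.

### 3.1 Problem statement

**Definition 3.1 (Shadowed run).** Given $(X_{<t},Y_{<t})$, the auditor observes independent draws
$$X_t\sim P_t(\cdot\mid X_{<t}),\qquad Y_t\sim Q_t(\cdot\mid X_{<t}).$$
Write $\mathbb P$ for the law of this stream, and $\mathbb Q$ for its law when each $P_t$ is replaced by $Q_t$. An *audit of $\beta$ at level $\alpha$* is a test that rejects with $\mathbb P$-probability at most $\alpha$ under
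$$H_0:\ (P,Q)\text{ satisfies }\beta .$$

A function is *predictable* at step $t$ if it is chosen using $(X_{<t},Y_{<t})$. We often omit the conditioning in $Q_t$.

In DP-SGD, the shadow should use fresh noise and a fresh batch, and the canary should be sampled at its true rate. If the two updates share the non-canary part of the batch, as in [1], that part must be counted as released.

Shadows are essential. Suppose the auditor instead saw independent transcripts from $P$ and $Q$. With $R=(P+Q)/2$, the pair $(R,R)$ satisfies every claim, and $P\times Q\le4\,R\times R$. Every test would then have power at most $4\alpha$.

### 3.2 An abstract template

There is a naive reduction. Under $\mathbb Q$, the variables $X_t$ and $Y_t$ are conditionally i.i.d. Generating the shadows is also a post-processing of the transcript. Hence a sequential two-sample test of level $u$ is an audit of level $\beta(u)$. This reduction discounts all the evidence by $\beta$. The next result discounts only the part that comes from the run.

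**Theorem 3.1 (Decoupled Ville inequality).** Let $a_t,\tilde a_t:\mathcal X\to(0,\infty)$ be predictable, with $\int a_t\,dQ_t=\int\tilde a_t\,dQ_t=1$. Put
$$M^*=\max_{0\le t\le T}\prod_{i\le t}a_i(X_i),\qquad N^*=\max_{0\le t\le T}\prod_{i\le t}\tilde a_i(Y_i).$$
Under $H_0$, for every $s\in(0,1]$,
$$\mathbb P\left(\frac{\beta(1/M^*)}{N^*}\le s\right)\le s\left(1+\log\frac1s\right).$$

The right side is the distribution function of a product of two independent uniforms. The theorem is not yet a test, because normalizing $a_t$ and $\tilde a_t$ requires the unknown $Q_t$. In both audits below, the unknown quantities drop out.

### 3.3 Auditing at constant privacy levels

> **Algorithm 1 (Self-normalized audit).** Fix a variance budget $v>0$ and a threshold.
> 1. At step $t$, choose a predictable $f_t:\mathcal X\to[-1,1]$ and record $D_t=f_t(X_t)-f_t(Y_t)$.
> 2. Stop at the first time $\tau$ at which $V_t=\frac12\sum_{i\le t}D_i^2\ge v$.
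> 3. Reject if $Z=v^{-1/2}\sum_{t\le\tau}D_t$ exceeds the threshold. If the run ends first, set $Z=-\infty$.

For $W\sim N(0,1)$, define $G_\beta(c)=\mathbb E\,\beta(\Phi(W-c))$.

**Theorem 3.2 (Validity of Algorithm 1).** Under $H_0$, for all $c\in\mathbb R$ and $1\le k\le v/16$,
$$\mathbb P\left(Z>c+11k^{3/4}v^{-1/4}\right)\le G_\beta(c)+\beta(14e^{-k})-\beta(0).$$

For $\beta(0)<\alpha<1$, let $c_\alpha(\beta)$ be the unique solution of $G_\beta(c)=\alpha$. For large $v$, we calibrate Algorithm 1 by taking $k=\log v$ and choosing $c$ to make the right side equal to $\alpha$. The audit then has level $\alpha$ in finite samples, and its threshold tends to $c_\alpha(\beta)$ as $v\to\infty$.

For GDP, $G_{\beta_\mu}(c)=\Phi((\mu-c)/\sqrt2)$. Thus
$$\widehat\mu=Z-\sqrt2\,z_\alpha$$
is an asymptotically valid lower confidence bound on the GDP parameter of the whole run. The naive reduction applied to $Z$ gives only $\widehat\mu/\sqrt2$.

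To study power, fix a law $q$ and a *score* $g$ with $\int g\,dq=0$ and $\int g^2dq=1$. A sequence of laws $r_T$ has *shift* $s$ if
$$\int\left[\sqrt T\big(\sqrt{dr_T}-\sqrt{dq}\big)-\tfrac s2\,g\sqrt{dq}\right]^2\to0 .$$
In the *alternative* $(b,\mu)$ the steps are i.i.d., $P_t=p_T$ has shift $b+\mu$, and $Q_t=q_T$ has shift $b$. The transcripts then behave asymptotically like unit-variance Gaussians at distance $\mu$.

**Theorem 3.3 (Power and optimality).** Run Algorithm 1 with the fixed witness $f$ obtained by clipping $T^{-1/8}g$ to $[-1,1]$, and with $v=(T-T^{3/4})\operatorname{Var}_qf$. Let $T\to\infty$.

1. Under every alternative $(b,\mu)$, $Z\Rightarrow N(\mu,2)$. The power tends to $\Phi\big((\mu-c_\alpha(\beta))/\sqrt2\big)$.
2. Let $\beta=\beta_{\mu_0}$ and $\mu\ge\mu_0$. At every alternative $(b,\mu)$, every sequence of level-$\alpha$ audits satisfies
$$\limsup_T\ \text{power}\le\Phi\left(\frac{\mu-\mu_0}{\sqrt2}-z_\alpha\right),$$
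which is the value in Part 1.
3. Let $\beta=\beta_{\varepsilon,\delta}$ with $\varepsilon>0$ and $\delta<\alpha$, and let $\mu>0$. Every sequence of level-$\alpha$ audits satisfies
$$\inf_b\ \liminf_T\ \text{power at }(b,\mu)\le\Phi\left(\frac{\mu-c_\alpha(\beta_{\varepsilon,0})}{\sqrt2}\right)+\alpha .$$

For Gaussian location steps, the null mechanism used in Part 2 also has i.i.d. Gaussian steps. So protecting against all adaptive mechanisms costs no asymptotic power. In Part 3 we have $c_\alpha(\beta_{\varepsilon,\delta})\le c_{\alpha-\delta}(\beta_{\varepsilon,0})$. Algorithm 1 is therefore maximin optimal up to $\alpha$ in power and $\delta$ in level.

### 3.4 An anytime-valid approach based on betting

Algorithm 1 makes one decision. The next audit can be monitored at every step.

> **Algorithm 2 (Betting audit).** Take bettors $j=1,2,\dots$ with parameters $\lambda_j\in(0,1)$ and weights $\pi_j>0$ summing to one.
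> 1. At step $t$, bettor $j$ chooses a predictable classifier $c_{j,t}:\mathcal X\to(0,1)$, with $c_{j,t}\equiv\lambda_j$ while $t<j$.
> 2. Its log-wealth $\Lambda_{j,t}$, initially zero, changes by
> $$\lambda_j\log\frac{c_{j,t}(X_t)}{\lambda_j}+(1-\lambda_j)\log\frac{1-c_{j,t}(Y_t)}{1-\lambda_j}.$$
> 3. Reject as soon as the following *evidence* reaches a threshold $\gamma$:
> $$\mathcal E_t=\inf\left\{y-\log\beta(e^{-x}):\ x,y\ge0,\ \ \lambda_jx+(1-\lambda_j)y\ge\Lambda_{j,t}+\log\pi_j\ \ \forall j\le t\right\}.$$

Step 3 finds the cheapest way to explain the observed wealth by $x$ nats of luck in the run and $y$ nats in the shadows.

On $\mathcal X=\mathbb R^d$ we use *kernel bettors*. Let $\mathcal H$ be the reproducing kernel Hilbert space of a Gaussian kernel with $K(x,x)=1$. Enumerate the pairs $(\lambda_j,R_j)$ with $\lambda_j\in(0,1)$ rational and $R_j\in\mathbb N$. Bettor $j$ uses
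$$c=\frac{\lambda_je^f}{\lambda_je^f+1-\lambda_j},$$
and learns $f$ by online gradient ascent on its log-wealth over $\{\|f\|_{\mathcal H}\le R_j\}$.

**Theorem 3.4 (Statistical properties of Algorithm 2).**

1. Under $H_0$, for any bettors and any $\gamma\ge0$, $\ \mathbb P(\exists t:\mathcal E_t\ge\gamma)\le(1+\gamma)e^{-\gamma}$.

Now suppose $P_t=p$ and $Q_t=q$ for fixed laws on $\mathbb R^d$. Consider claims $\beta_T$ with $-\frac1T\log\beta_T(e^{-Tx})\to\psi(x)$ for all $x\ge0$. Put $m_\lambda=\lambda p+(1-\lambda)q$ and
$$I=\inf_{0<\lambda<1}\Big\{\mathrm{KL}(q\|m_\lambda)+\psi\big(\mathrm{KL}(p\|m_\lambda)\big)\Big\}.$$

2. With kernel bettors, the evidence against $\beta_T$ satisfies $\liminf_T\mathcal E_T/T\ge I$ almost surely.
3. For every $\eta>0$, any audits of $\beta_T$ at level $e^{-T(I+\eta)}$ have power tending to zero.

Thus $I$ is the exact exponent of the smallest level at which the claim can be refuted. For $\varepsilon=rT$ and $\delta=e^{-sT}$, we have $\psi(x)=\min\{(x-r)_+,s\}$. For $\sqrt{2rT}$-GDP, we have $\psi(x)=(\sqrt x-\sqrt r)_+^2$.

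**Corollary 3.5 (Time to detection).** Suppose the steps are i.i.d. as above and continue indefinitely, with $0<\mathrm{KL}(p\|q)<\infty$. Fix $\gamma>0$, $\alpha=(1+\gamma)e^{-\gamma}$ and $\delta<e^{-\gamma}$. Let $\mathcal T_\varepsilon$ be the time at which Algorithm 2 with kernel bettors rejects $\beta_{\varepsilon,\delta}$. Then, almost surely,
$$\limsup_{\varepsilon\to\infty}\frac{\mathcal T_\varepsilon}{\varepsilon}\le\frac1{\mathrm{KL}(p\|q)}.$$
For $\eta\in(0,1)$, no level-$\alpha$ audit rejects by time $(1-\eta)\varepsilon/\mathrm{KL}(p\|q)$ with probability above $\alpha+o(1)$.

The realized privacy loss of the run grows at rate $\mathrm{KL}(p\|q)$. To first order, the audit has therefore rejected by the time that loss reaches $\varepsilon$, although it knows neither $p$ nor $q$.

## 4 Examples

These examples are analytic; we report no experiments.

### 4.1 Repeated Gaussian releases

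Take $p=N(s,1)$ and $q=N(0,1)$. For large $\varepsilon$, Algorithm 2 rejects within $(2+o(1))\varepsilon/s^2$ steps.

The naive reduction needs a two-sample test of level at most $e^{-\varepsilon}$. Theorem 3.4 with $\beta(u)=u$ bounds its exponent by $\mathrm{KL}(p\|m_{1/2})+\mathrm{KL}(q\|m_{1/2})$. This sum is at most $2\log2$. It is also at most $s^2/4$, because $m_{1/2}$ minimizes it and $N(s/2,1)$ is a competitor. The naive reduction is thus slower by a factor of at least $2$, and by an unbounded factor as $s$ grows.

### 4.2 DP-SGD in one run

**Subsampling.** In the usual canary model, the canary coordinate has law $q=N(0,\sigma^2)$ without the canary and $(1-r)q+rN(1,\sigma^2)$ with it. Let $r=r_0/\sqrt T$. By dominated convergence, the second law has score and shift
$$g(x)=\frac{e^{(2x-1)/(2\sigma^2)}-1}{\sqrt{e^{1/\sigma^2}-1}},\qquad\mu=r_0\sqrt{e^{1/\sigma^2}-1}.$$
This $\mu$ is the limiting GDP parameter of the composed, subsampled mechanism [14]. Hence $Z\Rightarrow N(\mu,2)$ accounts for both composition and amplification. If the real run is the one without the canary, use the score $-g$ and $b=-\mu$.

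**Adaptive gradients.** In full-batch training, the rescaled canary coordinate has laws $N(m_t+\mu/\sqrt T,1)$ and $N(m_t,1)$, where $m_t$ depends arbitrarily on earlier iterates. Suppose $|m_t|\le T^{1/8}/2$, and use the witness and budget for $q=N(0,1)$ and $g(x)=x$. With probability tending to one, nothing is clipped. The differences $X_t-Y_t$ are i.i.d. $N(\mu/\sqrt T,2)$ whatever the $m_t$ are. So again $Z\Rightarrow N(\mu,2)$.

## 5 Discussion

One shadow per step makes the published guarantee testable on a fixed pair of datasets, without a model of the steps. The lower bounds also show how coarse such a test must be. At $\alpha=0.05$, power $1/2$ against a GDP claim requires $\mu-\mu_0\ge\sqrt2z_\alpha\approx2.33$. Where many canaries can be inserted without interference, they can resolve smaller violations.

There are other limitations. Validity holds for all mechanisms in finite samples, but optimality is asymptotic and is proved against i.i.d. steps. The constants in Theorem 3.2 are loose, the power in Theorem 3.3 assumes a known score, and Part 3 of that theorem leaves a gap of $\alpha$. The audits concern the transcript, not the last iterate alone. They also require sampling from $Q_t$, which hidden state such as a secret shuffle can prevent.

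## References

[1] T. González, M. Dulce Rubio, A. Ramdas, M. Ribero. Sequentially auditing differential privacy. NeurIPS 2025. arXiv:2509.07055.

[2] M. Nasr et al. Tight auditing of differentially private machine learning. USENIX Security 2023.

[3] A. Koskela. $f$-differential privacy auditing without distributional assumptions. arXiv:2612.15603.

[4] T. Kutta, M. Dunsche, Y. Wei, V. Zikas. Sequential auditing for $f$-differential privacy. arXiv:2602.06518.

[5] T. Steinke, M. Nasr, M. Jagielski. Privacy auditing with one (1) training run. NeurIPS 2023.

[6] S. Mahloujifar, L. Melis, K. Chaudhuri. Auditing $f$-differential privacy in one run. ICML 2025.

[7] A. Keinan, M. Shenfeld, K. Ligett. How well can differential privacy be audited in one run? NeurIPS 2025.

[8] A. Agrawal, Y. Wei, J. Singh, M. Magdon-Ismail, V. Zikas. Let's ask Gauss: Improved one-run privacy auditing. arXiv:2606.12733.

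[9] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[10] S. Shekhar, A. Ramdas. Nonparametric two-sample testing by betting. IEEE Trans. Inf. Theory, 2024.

[11] A. Lhéritier, F. Cazals. A sequential non-parametric multivariate two-sample test. IEEE Trans. Inf. Theory, 2018.

[12] M. Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. IEEE Trans. Inf. Theory, 1989.

[13] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.

[14] Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. Harvard Data Science Review, 2020.

[15] O. Kallenberg. *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[16] P. Fitzsimmons, J. Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. Stochastic Process. Appl., 1999.

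[17] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML 2003.

[19] I. Steinwart, A. Christmann. *Support Vector Machines*. Springer, 2008.

## Appendix A. Decoupling the Shadows from the Run

We use Skorokhod's embedding as a sampling procedure.

**Lemma A.1.** Let $R_t(\cdot\mid z_{<t})$ be kernels, and let $\zeta_t(z_{\le t})$ be real functions with mean zero under $R_t$. From a Brownian motion $B$ and independent uniforms, one can generate a sequence $(Z_t)$ with these kernels and times $0=\theta_0\le\theta_1\le\cdots$ such that:

1. $\sum_{i\le t}\zeta_i=B(\theta_t)$, and step $t$ consults only the current kernel and function.
2. If $\zeta_t(Z_{<t},\cdot)>-a$ everywhere, then $B-B(\theta_{t-1})>-a$ on $[\theta_{t-1},\theta_t]$.
3. Suppose $\zeta_t(Z_{<t},\cdot)$ takes values in an interval of length $2$ and has variance $\sigma_t^2$. Given the past, $\theta_t-\theta_{t-1}$ has mean $\sigma_t^2$ and $j$-th moment at most $j!\,\sigma_t^2$.

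*Proof.* Every centered law on $\mathbb R$ is a mixture of centered laws on two points $l\le0\le r$, with a mixing measure that depends measurably on the law [15, Lemma 14.4]. Draw $(l,r)$ for the conditional law of $\zeta_t$. Run $B-B(\theta_{t-1})$ until it hits $\{l,r\}$, and call this time $\theta_t$. The exit value has the law of $\zeta_t$. Draw $Z_t$ from $R_t$ conditioned on that value of $\zeta_t$. This gives the first two properties.

Given $(l,r)$, the mean exit time is $-lr$, the variance of the two-point law. Kac's moment formula [16] bounds the moments of an exit time $\theta$ by
$$\mathbb E_0\theta^j\le j!\,(\mathbb E_0\theta)\big(\sup_x\mathbb E_x\theta\big)^{j-1}.$$
The supremum is at most $1$ when $r-l\le2$. Averaging over $(l,r)$ gives the third property. ∎

**The representation.** Let $\zeta_t$ be a predictable function of $Y_t$, centered under $Q_t$. For each transcript $x$, apply the lemma with $R_t=Q_t(\cdot\mid x_{<t})$. Use the same randomness $\omega=(B,\text{uniforms})$ for every $x$. The conditional laws can be chosen jointly measurably, since $\mathcal X$ is standard Borel. Thus $Y_t$ is a measurable function of $(x_{<t},\omega)$.

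Drawing $X\sim P$ independently of $\omega$ produces $\mathbb P$, and drawing $X\sim Q$ produces $\mathbb Q$. We use two consequences.

- **(R1)** Under $H_0$, every event $E$ satisfies $\mathbb P(E\mid\omega)\le\beta(\mathbb Q(E\mid\omega))$.
- **(R2)** Given $\omega$, predictable functions depend only on $X_{<t}$. Under $\mathbb Q$, the transcript still has kernels $Q_t$.

**Proof of Theorem 3.1.** Let $M_t,N_t$ be the two products. Use the representation with $\zeta_t=N_{t-1}(\tilde a_t(Y_t)-1)>-N_{t-1}$. Then $N_t=1+B(\theta_t)$, and $1+B$ stays positive until $\theta_T$.

Let $1/U$ be the maximum of $1+B$ before it hits zero. By gambler's ruin, $U$ is uniform on $(0,1)$. It is a function of $\omega$, and $N^*\le1/U$.

By (R2), $M_t$ is a mean-one martingale under $\mathbb Q(\cdot\mid\omega)$. Ville's inequality and (R1) give $\mathbb P(1/M^*\le u\mid\omega)\le\beta(u)$. Taking the largest $u\in[0,1]$ with $\beta(u)\le r$ yields
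$$\mathbb P\big(\beta(1/M^*)\le r\mid\omega\big)\le r.$$
If there is no such $u$, the event is empty. Therefore
$$\mathbb P\left(\frac{\beta(1/M^*)}{N^*}\le s\right)\le\mathbb P\left(\beta(1/M^*)\le\frac sU\right)\le\int_0^1\min\{1,s/u\}\,du=s\left(1+\log\frac1s\right).\qquad∎$$

## Appendix B. Proofs in Section 3.3

### B.1 Proof of Theorem 3.2

Put $\bar f_t=\int f_t\,dQ_t$, $\sigma_t^2=\operatorname{Var}_{Q_t}f_t$ and $\Gamma_t=\sum_{i\le t}\sigma_i^2$. Then $\sum_{i\le t}D_i=A_t-C_t$, where
$$A_t=\sum_{i\le t}(f_i(X_i)-\bar f_i),\qquad C_t=\sum_{i\le t}(f_i(Y_i)-\bar f_i).$$
Use the representation with $C_t=B(\theta_t)$. Set $h=\sqrt{kv}\in[4,v/4]$ and $w=\sqrt{30hk}$. Call $t$ *timely* if $|\Gamma_t-v|\le8h$. A timely $t$ has $\Gamma_t\le3v$.

*Step 1: concentration of clocks.* Let $\Delta_t\ge0$ have conditional mean $\sigma_t^2$ and conditional $j$-th moments at most $j!\sigma_t^2$. With $\rho=\sqrt{k/v}\le1/4$, expanding the exponential gives
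$$\mathbb E[e^{\pm\rho\Delta_t}\mid\text{past}]\le\exp(\pm\rho\sigma_t^2+2\rho^2\sigma_t^2).$$
By Ville's inequality, with probability at least $1-2e^{-k}$,
$$\Big|\sum_{i\le t}\Delta_i-\Gamma_t\Big|\le\frac k\rho+2\rho\Gamma_t=h\left(1+\frac{2\Gamma_t}v\right)\quad\text{for all }t.\tag{1}$$

*Step 2: the stopping time is timely.* Under $\mathbb Q$, the variable $D_t^2/2\in[0,2]$ has conditional mean $\sigma_t^2$. Since $2^{j-1}\le j!$, the bound (1) applies to $V_t$. Suppose (1) holds and $\tau\le T$. Then $V_\tau\in[v,v+2]$, so $\Gamma_\tau\le v+2+h+\Gamma_\tau/2$. This gives $\Gamma_\tau\le3v$, and hence $|\Gamma_\tau-v|\le2+7h\le8h$.

*Step 3: the shadow sum.* For each fixed transcript, Lemma A.1 lets us apply (1) to $\theta_t$. It gives $|\theta_t-v|\le15h$ for all timely $t$. By the Gaussian maximal inequality, the probability that $|B(u)-B(v)|>w$ for some $u\ge0$ with $|u-v|\le15h$ is at most $4e^{-w^2/(30h)}=4e^{-k}$. So with probability at least $1-6e^{-k}$,
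$$|C_t-B(v)|\le w\quad\text{for all timely }t.$$
Let $F$ be the event that this bound fails, or that $\tau\le T$ and $\tau$ is not timely. Then $\mathbb Q(F)\le8e^{-k}$.

*Step 4: the real sum.* Fix $\omega$. By (R2), under $\mathbb Q$ the increments of $A_t$ are centered, with conditional variances $\sigma_t^2$. We may compute probabilities by generating $X$ through Lemma A.1 from a fresh Brownian motion. The argument of Step 3 then gives, for every $a$,
$$\mathbb Q\left(A_t>a\sqrt v+w\text{ for some timely }t\ \middle|\ \omega\right)\le\Phi(-a)+6e^{-k}.$$

*Step 5: conclusion.* Let $E=\{Z>c+2w/\sqrt v\}$, and note that $2w/\sqrt v\le11k^{3/4}v^{-1/4}$. The variable $W=B(v)/\sqrt v$ is standard normal and is a function of $\omega$. On $E\setminus F$, the time $\tau$ is timely and $A_\tau>(c+W)\sqrt v+w$. Thus
$$\mathbb Q(E\mid\omega)\le\Phi(-c-W)+6e^{-k}+\mathbb Q(F\mid\omega).$$
Concavity gives $\beta(u+u')\le\beta(u)+\beta(u')-\beta(0)$. Apply (R1) and this inequality, and average over $\omega$. The symmetry of $W$ and Jensen's inequality yield $\mathbb P(E)\le G_\beta(c)+\beta(14e^{-k})-\beta(0)$. ∎

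### B.2 Proof of Theorem 3.3

Let $U_T=T^{-1/2}\sum_tg(X_t)$ and $W_T=T^{-1/2}\sum_tg(Y_t)$. All $o_p$ terms refer to the reference law $q^{\otimes2T}$.

We use local asymptotic normality [17, Lemma 3.10.11]: if $r_T$ has shift $s$, then
$$\log\frac{dr_T^{\otimes T}}{dq^{\otimes T}}(X)=sU_T-\frac{s^2}2+o_p(1).\tag{2}$$
In particular, these product laws are mutually contiguous. Every shift is realized, for instance by the densities proportional to $(1+e^{-2sg/\sqrt T})^{-1}$.

*Part 1.* Put $K=T^{1/8}$. Then $Kf\to g$ in $L^2(q)$. Under the reference law, $K^2V_t$ is a sum of i.i.d. variables in $[0,2K^2]$ with mean $\operatorname{Var}_q(Kf)\to1$. Its standard deviation is $O(T^{5/8})$. By Chebyshev's inequality, $T-2T^{3/4}\le\tau\le T$ with probability tending to one.

By Kolmogorov's maximal inequality, the terms $KD_t$ with $\tau<t\le T$ sum to $o_p(\sqrt T)$. Replacing $Kf$ by $g$ changes the full sum by a centered variable of variance $o(T)$. Hence $Z=U_T-W_T+o_p(1)$.

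By (2) and Le Cam's third lemma, $(U_T,W_T)\Rightarrow N((b+\mu,b),\mathrm{Id})$ under the alternative. Contiguity gives $Z\Rightarrow N(\mu,2)$. Since $v\to\infty$, the threshold tends to $c_\alpha(\beta)$.

*A limiting test.* Let $\phi_T\in[0,1]$ be level-$\alpha$ audits. Every subsequence has a further subsequence along which $(U_T,W_T,\phi_T)$ converges in distribution under the reference law. Write $(U,W)$ for the first two limiting coordinates and $\phi(U,W)$ for the conditional mean of the third.

Suppose some laws have likelihood ratios $L(U_T,W_T)+o_p(1)$, where $L\ge0$ is almost everywhere continuous and $\mathbb EL(U,W)=1$. Fatou's lemma, applied to both $\phi_T$ and $1-\phi_T$, shows that their rejection probabilities converge to $\mathbb E[L\phi]$.

Let $\xi,\xi'$ be independent standard normals and put $\ell_\mu(\xi)=e^{\mu\xi-\mu^2/2}$. By (2), the power at $(b,\mu)$ converges along the subsequence to
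$$\mathbb E[\ell_\mu(\xi)\,\phi(b+\xi,b+\xi')].\tag{3}$$

Next, let $h$ be an almost everywhere continuous density with respect to $N(0,1)$ such that the pair $(h\cdot N(0,1),N(0,1))$ satisfies $\beta$. We claim that, for every $b$,
$$\mathbb E[h(\xi)\,\phi(b+\xi,b+\xi')]\le\alpha.\tag{4}$$
Take $Q=q_T^{\otimes T}$ with shift $b$. Under $Q$, we have $U_T-b\Rightarrow N(0,1)$. A randomized quantile transform of $U_T$ therefore gives an exactly standard normal variable $\xi_T=U_T-b+o_p(1)$. Define $P$ by $dP/dQ=\mathbb E[h(\xi_T)\mid X]$.

The pair $(P,Q)$ is obtained from $(h\cdot N(0,1),N(0,1))$ by sampling $X$ given $\xi_T$, so it satisfies $\beta$. Its shadowed run has law $P\times Q$. On the space that includes the randomization, its likelihood ratio is
$$h(U_T-b)\,e^{bU_T+bW_T-b^2}+o_p(1).$$
The level constraint now gives (4).

*Part 2.* Start with a subsequence attaining the limit superior. Apply (4) with $h=\ell_{\mu_0}$ at $b'=b+(\mu-\mu_0)/2$. It says that $\phi$ has level $\alpha$ under $N((b'+\mu_0,b'),\mathrm{Id})$. This mean is at distance $(\mu-\mu_0)/\sqrt2$ from $(b+\mu,b)$. The Neyman–Pearson lemma gives the bound on (3).

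*Part 3.* Here (4) holds for every almost everywhere continuous $h$ with $0\le h\le e^\varepsilon$ and $\mathbb Eh(\xi)\le1$. Indeed, some convex combination of $h$ and $e^\varepsilon$ is an admissible density that dominates $h$.

For $n\ge1$, put $\Delta=\xi-\xi'$ and $\bar\phi(s)=\frac1{2n}\int_{-n}^n\phi(b+s,b)\,db$. The average of $\phi(b+\xi,b+\xi')$ over $b\in[-n,n]$ differs from $\bar\phi(\Delta)$ by at most $|\xi'|/(2n)$. Thus
$$\mathbb E[h(\xi)\bar\phi(\Delta)]\le\alpha+1/n,\tag{5}$$
and the average of (3) is at most $\mathbb E[\ell_\mu(\xi)\bar\phi(\Delta)]+1/n$.

Let $c=c_\alpha(\beta_{\varepsilon,0})$, choose $a$ with $\Phi(-a)=e^{-\varepsilon}$, and put $h^*(\xi)=e^\varepsilon\mathbf 1\{\xi>a\}$. Conditioning on $\xi'$ gives
$$\mathbb E[h^*(\xi)\mathbf 1\{\Delta>c\}]=G_{\beta_{\varepsilon,0}}(c)=\alpha .$$
Write $\ell_\mu=\min\{\ell_\mu,e^\varepsilon\}+r$. The remainder $r$ is nondecreasing. By Markov's inequality, $\{r>0\}$ has Gaussian measure at most $e^{-\varepsilon}$, so $r$ vanishes on $(-\infty,a]$. Consequently,
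$$\frac{\mathbb E[r(\xi)\mid\Delta=s]}{\mathbb E[h^*(\xi)\mid\Delta=s]}=e^{-\varepsilon}\,\mathbb E[r(\xi)\mid\Delta=s,\ \xi>a].$$
This is nondecreasing in $s$, because the laws $N(s/2,1/2)$ conditioned on $(a,\infty)$ have monotone likelihood ratios. Let $\kappa\ge0$ be its value at $s=c$. Conditioning on $\Delta$ and comparing signs gives
$$\mathbb E\left[\big(\bar\phi(\Delta)-\mathbf 1\{\Delta>c\}\big)\big(r(\xi)-\kappa h^*(\xi)\big)\right]\le0 .$$
Using (5) for $h^*$, and $r\le\ell_\mu$, we obtain
$$\mathbb E[r(\xi)\bar\phi(\Delta)]\le\Phi\big((\mu-c)/\sqrt2\big)+\kappa/n .$$
Add (5) for $h=\min\{\ell_\mu,e^\varepsilon\}$. The average of (3) is then at most $\Phi((\mu-c)/\sqrt2)+\alpha+(\kappa+2)/n$. The infimum over $b$ is no larger than the average, so letting $n\to\infty$ completes the proof. ∎

## Appendix C. Proofs in Section 3.4

### C.1 Proof of Theorem 3.4

*Part 1.* Put $\bar c_{j,t}=\int c_{j,t}\,dQ_t$ and
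$$M_{j,t}=\prod_{i\le t}\frac{c_{j,i}(X_i)}{\bar c_{j,i}},\qquad N_{j,t}=\prod_{i\le t}\frac{1-c_{j,i}(Y_i)}{1-\bar c_{j,i}}.$$
For all $\lambda,\bar c\in(0,1)$, we have $\lambda\log\frac{\bar c}\lambda+(1-\lambda)\log\frac{1-\bar c}{1-\lambda}\le0$. Therefore
$$\Lambda_{j,t}\le\lambda_j\log M_{j,t}+(1-\lambda_j)\log N_{j,t}.$$

The mixtures $\sum_j\pi_jM_{j,t}$ and $\sum_j\pi_jN_{j,t}$ are finite, because only finitely many bettors are active at time $t$. They have the form required by Theorem 3.1, since their one-step factors are predictable convex combinations of the individual factors.

Their maxima satisfy $M^*\ge\pi_jM_{j,t}$ and $N^*\ge\pi_jN_{j,t}$. So $(x,y)=(\log M^*,\log N^*)$ is feasible at every time, and $\mathcal E_t\le-\log(\beta(1/M^*)/N^*)$. Apply Theorem 3.1 with $s=e^{-\gamma}$.

*Preparation for Parts 2 and 3.* Write $x_\lambda=\mathrm{KL}(p\|m_\lambda)$ and $y_\lambda=\mathrm{KL}(q\|m_\lambda)$. Both are continuous on $(0,1)$, and
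$$x_\lambda\le-\log\lambda,\qquad y_\lambda\le-\log(1-\lambda).\tag{6}$$
Each $\beta_T(u)$ is nondecreasing and each $\beta_T(u)/u$ is nonincreasing. Hence $\psi$ is nondecreasing and $1$-Lipschitz, with $\psi(0)=0$. Put $\psi(\infty)=\sup\psi$.

*Part 2.* Let $J_\lambda(f)$ be the expected log-wealth increment of a fixed function $f$. The increment is concave in $f$. Its derivatives in $f(X_t)$ and $f(Y_t)$ are bounded in absolute value by $\lambda$ and $1-\lambda$. Thus the increment is $1$-Lipschitz on $\mathcal H$, and $J_\lambda$ is $1$-Lipschitz on $L^1(m_\lambda)$.

For concave $1$-Lipschitz payoffs on a ball of radius $R$, online gradient ascent with step sizes $R/\sqrt t$ has regret $O(R\sqrt T)$ [18]. With the strong law, this gives almost surely, for every $j$,
$$\liminf_T\Lambda_{j,T}/T\ge\sup_{\|f\|_{\mathcal H}\le R_j}J_{\lambda_j}(f).$$

The Gaussian space $\mathcal H$ is dense in $L^2(m)$, and hence in $L^1(m)$, for every probability measure $m$ [19, Theorem 4.63]. If $f_n$ is $\log(dp/dq)$ clipped to $[-n,n]$, dominated convergence gives $J_\lambda(f_n)\to\lambda x_\lambda+(1-\lambda)y_\lambda$. Therefore
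$$\sup_{f\in\mathcal H}J_\lambda(f)\ge\lambda x_\lambda+(1-\lambda)y_\lambda.$$

Fix an outcome on which these bounds hold and $\liminf\mathcal E_T/T$ is finite. For each $T$, take a feasible point whose objective is within $1$ of $\mathcal E_T$, and divide it by $T$. Along a subsequence attaining the limit inferior, these points converge to some $(x,y)\in[0,\infty]\times[0,\infty)$. By monotonicity and the continuity of $\psi$, the limit inferior is at least $y+\psi(x)$. It remains to show that $y+\psi(x)\ge I$.

If $x=\infty$, let $\lambda\to0$ in (6) to get $I\le\psi(\infty)$. If $x<\infty$, the constraints give
$$\lambda x+(1-\lambda)y\ge\lambda x_\lambda+(1-\lambda)y_\lambda\tag{7}$$
for rational $\lambda$, and hence for all $\lambda\in(0,1)$. Fix $y'>y$. There are two cases.

- If $y_\lambda<y'$ for all $\lambda$, then letting $\lambda\to1$ in (6) gives $I\le y'$.
- Otherwise, since $y_\lambda\to0$ as $\lambda\to0$, some $\lambda$ has $y_\lambda=y'$. Then (7) forces $x_\lambda\le x$, so $I\le y'+\psi(x)$.

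Letting $y'\downarrow y$ proves Part 2.

*Part 3.* We first construct null mechanisms. Let $Q'$ and $\tilde P$ be laws with $\tilde P\le Q'/u$, where $0<u<1$. Put
$$P'=(1-\kappa)Q'+\kappa\tilde P,\qquad\kappa=\frac{\beta(u)-u}{1-u}\in[0,1].$$
If $Q'(E)=z$, then $P'(E)\le(1-\kappa)z+\kappa\min\{1,z/u\}$. This piecewise linear function joins $(0,0)$, $(u,\beta(u))$ and $(1,1)$, so it lies below the concave function $\beta$. Since also $Q'\ge u\tilde P$,
$$(P',Q')\text{ satisfies }\beta\qquad\text{and}\qquad P'\ge\beta(u)\tilde P.\tag{8}$$
Every law on $\mathcal X^T$ factors into kernels, so $(P',Q')$ is an admissible mechanism. When $Q'$ is a product law, its shadowed run has law $P'\times Q'$.

Choose $\lambda$ with $y_\lambda+\psi(x_\lambda)<I+\eta/4$. Take $Q'=m_\lambda^{\otimes T}$ and $u=e^{-T(x_\lambda+\eta/4)}$, and define
$$F=\left\{\frac{dp^{\otimes T}}{dQ'}\le\frac1{2u}\right\},\qquad F'=\left\{\frac{dq^{\otimes T}}{dQ'}\le e^{T(y_\lambda+\eta/4)}\right\}.$$
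By the law of large numbers, $p^{\otimes T}(F)\to1$ and $q^{\otimes T}(F')\to1$. For large $T$, the law $\tilde P=p^{\otimes T}(\cdot\mid F)$ is therefore at most $Q'/u$.

Apply the level constraint to the null mechanism (8), and restrict to $F\times F'$. This gives
$$e^{-T(I+\eta)}\ge\beta_T(u)\,e^{-T(y_\lambda+\eta/4)}\,(\text{power}-o(1)).$$
Since $\psi$ is $1$-Lipschitz, $\beta_T(u)\ge e^{-T(\psi(x_\lambda)+\eta/4+o(1))}$. The power is thus at most $e^{-T(\eta/4-o(1))}+o(1)$, which tends to zero. ∎

### C.2 Proof of Corollary 3.5

Fix $0<r<\mathrm{KL}(p\|q)$ and let $T=\lceil\varepsilon/r\rceil$. The claims $\beta_{rT,0}$ have $\psi(x)=(x-r)_+$.

Their exponent $I$ is positive. Otherwise, some sequence $\lambda_n$ would have $y_{\lambda_n}\to0$ and $\limsup x_{\lambda_n}\le r$. Pinsker's inequality would give $m_{\lambda_n}\to q$ in total variation. Lower semicontinuity of relative entropy would then give $\mathrm{KL}(p\|q)\le r$, a contradiction.

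By Theorem 3.4, the evidence $\mathcal E_T^0$ against $\beta_{rT,0}$ tends to infinity almost surely. Since $\beta_{\varepsilon,\delta}\le\beta_{rT,0}+\delta$, the evidence against $\beta_{\varepsilon,\delta}$ satisfies
$$e^{-\mathcal E_T}\le e^{-\mathcal E_T^0}+\delta<e^{-\gamma}$$
for all large $\varepsilon$. Thus $\mathcal T_\varepsilon\le\lceil\varepsilon/r\rceil$ eventually. Let $r\uparrow\mathrm{KL}(p\|q)$ along a sequence.

For the converse, let $T=\lfloor(1-\eta)\varepsilon/\mathrm{KL}(p\|q)\rfloor$ and $F=\{dp^{\otimes T}/dq^{\otimes T}\le e^\varepsilon/2\}$. Then $p^{\otimes T}(F)\to1$. For large $\varepsilon$, the pair $(p^{\otimes T}(\cdot\mid F),q^{\otimes T})$ satisfies $\beta_{\varepsilon,0}$. It continues to do so if all later steps use $q$ on both datasets. Through time $T$, its shadowed run is within $o(1)$ of the true one in total variation. Every level-$\alpha$ audit therefore rejects by time $T$ with probability at most $\alpha+o(1)$. ∎
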